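\documentclass{lipics-v2021}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\nolinenumbers
\hideLIPIcs

\title{Dominance beats redundancy when variables are scarce}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\newcommand{\subst}[2]{#1|_{#2}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\der}{\mathcal{D}}
\newcommand{\locks}{\mathcal{Q}}

\begin{document}
\maketitle

\begin{abstract}
The dominance rule can be read as a loop, whereas the redundancy rules of
DRAT-like proofs are single conditional assignments. Dominance is expected to
give shorter proofs, but with unlimited new variables a separation would require
superpolynomial lower bounds for extended resolution. We prove exponential
separations for clausal proofs in two settings where variables are limited. In
the first, proofs keep their input clauses and use no new variables. In the
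second, deletions are unrestricted, the dominance proof of a formula of size $n$
assigns $n^{\varepsilon}$ variables, and its competitors may assign
$n^{1-\varepsilon}$. Both lower bounds persist if dominance is allowed over a
single accumulated formula, and the second also holds for a clausal form of
loop-free dynamic proofs. The same method gives exponential lower bounds for
clausal dominance itself under either restriction.
\end{abstract}

\section{Introduction}

Proof logging for SAT solving rests on rules that add a clause without loss of
generality. The redundancy rules of DRAT, DSR~\cite{BussT21} and
WSR~\cite{RP23} justify the clause by applying a substitution once. The
\emph{dominance} rule of VeriPB~\cite{BogaertsGMN23} applies it repeatedly, and
uses an order to show that the repetition ends. It also keeps two accumulated
formulas instead of one. Rebola-Pardo~\cite{RP25} reads such proofs as
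statements about programs. In his account a redundancy step is a conditional
assignment and a dominance step is a while-loop, and the question behind his
framework is why dominance needs its second formula.

Are the loop and the second formula needed for \emph{short} proofs? Ko\l{}odziejczyk
and Thapen~\cite{KolodziejczykT24} gave evidence that they are. Dominance with
linear orders is equivalent to the quantified calculus $G_1$, while a weakening
without the second formula is simulated by extended resolution (ER), as is DSR.
Turning this into a separation would take a superpolynomial lower bound for ER.
For redundancy rules, the usual way around this obstacle is to limit new
variables~\cite{BussT21,YolcuH23}. We know of no published result of that kind
for dominance.

In this work we show that, for clausal proofs with limited variables, both
features save an exponential amount of work.
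\begin{itemize}
\item Some formulas have polynomial-size dominance refutations without new
variables or deletions, while every DSR or WSR refutation without new variables
that keeps the input clauses has size $2^{n^{\Omega(1)}}$. Substitutions are
unrestricted here, and derived clauses may be deleted.
\item Reading a proof as a program suggests another resource, its \emph{memory}:
the number of variables it ever assigns. For each $\varepsilon>0$, some formulas
of size $n$ have polynomial-size dominance refutations with memory
$n^{\varepsilon}$, while DSR and WSR need size $2^{n^{\Omega(1)}}$ with memory
$n^{1-\varepsilon}$. So does a clausal form of the loop-free proofs
of~\cite{RP25}. Deletions are unrestricted here.
\item Both lower bounds survive the addition of lexicographic dominance over a
single accumulated formula. Our short refutations use just one dominance step
over two.
\end{itemize}
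Our formulas are easy for unrestricted ER, so we do not separate ER from $G_1$.
Nor do we prove lower bounds for DSR without new variables when both deletions
and memory are unrestricted, which is an open problem~\cite{BussT21,Chi26}.

The formulas deny that a labelled graph has a local minimum. A loop finds one by
walking downhill. A loop-free proof could instead scan the graph, which is small,
and record in its accumulated formula that no label seen so far is below the
current one. We prevent this by splitting each bit into shares, so that small
CNF formulas cannot talk about the labels. The proof is then forced to walk
downhill too, and an adversary can make that walk exponentially long. Finally, we
use interference itself to stop substitutions from undoing the sharing.

Several ingredients have precedents. The upper bound follows the encoding of
local search in~\cite{KolodziejczykT24}. Our adversary plays the game
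of~\cite{Pudlak00,AtseriasD08} for more rounds than the formula has clauses, as
in the supercritical trade-offs of~\cite{GoosMRS24,RezendeFJNP24}. Computing on
additive shares is borrowed from private circuits~\cite{IshaiSW03}, and our
switching lemma adapts the arguments of H\aa{}stad and
Razborov~\cite{Hastad86,Razborov95}. Restrictions for parity constraints on grids
also appear in~\cite{Hastad21}.

\section{Preliminaries}

We use the notation of~\cite{RP25}. Literals include $\top$ and $\bot$. A
\emph{substitution} $\sigma$ maps variables to literals, and it \emph{writes} $x$
if $\sigma(x)\neq x$. The reduct $\subst{C}{\sigma}$ of a clause satisfies
$I\vDash\subst{C}{\sigma}$ iff $I\circ\sigma\vDash C$. We read the negation
$\overline{C}$ of a clause as a set of unit clauses. Sums of bits are modulo~$2$.

When a rule requires $G\vdash H$, the proof must contain a resolution derivation
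of every clause of $H$ from $G$. Weakening, tautological axioms and the removal
of $\bot$ are allowed. The \emph{size} of a proof counts all its symbols,
including the input formula and these derivations. Spelling out unit propagation
checks in this way has polynomial cost, so our exponential lower bounds carry
over to the usual formats.

For tuples of literals $\vec a,\vec b$ of length $r$, the CNF formula
$[\vec a\leq\vec b]$ expresses lexicographic comparison. It has fresh
\emph{pointer variables} $g_1,\dots,g_{r+1}$ and consists of the clauses for
\[
g_1\vee\dots\vee g_{r+1},\qquad
g_i\rightarrow(a_j\leftrightarrow b_j)\quad(j<i),\qquad
g_i\rightarrow\overline{a_i}\wedge b_i\quad(i\leq r).
\]
The formula $[\vec a<\vec b]$ is obtained by setting $g_{r+1}$ to false.

\subsection{Proofs with one and two accumulated formulas}

A \emph{single-formula refutation} of $F$ starts with $G=F$ and reaches
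$\bot\in G$ by the following steps, each with a clause $C$ and a substitution
$\sigma$.
\begin{itemize}
\item (\emph{Redundancy}) Replace $G$ by some $H\subseteq G\cup\{C\}$ with
$G\cup\overline{C}\vdash\subst{H}{\sigma}$.
\item (\emph{Weak dominance}) Add $C$ to $G$ if
$G\cup\overline{C}\vdash\subst{G}{\sigma}$ and
$G\cup\overline{C}\cup[\vec y\leq\subst{\vec y}{\sigma}]\vdash\bot$ for some
tuple of variables $\vec y$.
\end{itemize}
The first rule includes deletion, RUP, RAT, PR, SR and WSR steps.

A \emph{dominance refutation} is the clausal counterpart of a VeriPB
proof~\cite{BogaertsGMN23,KolodziejczykT24}. It maintains a \emph{core} $\core$,
a \emph{derived formula} $\der$ and a tuple of variables $\vec y$. Initially
$\core=F$ and the other two are empty. Writing $G=\core\cup\der$, it reaches
$\bot\in G$ by the following steps.
\begin{itemize}
\item (\emph{Redundancy}) Add $C$ to $\der$ if
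$G\cup\overline{C}\vdash\subst{(G\cup\{C\})}{\sigma}$ and
$G\cup\overline{C}\cup[\vec y<\subst{\vec y}{\sigma}]\vdash\bot$.
\item (\emph{Dominance}) Add $C$ to $\der$ if
$G\cup\overline{C}\vdash\subst{\core}{\sigma}$ and
$G\cup\overline{C}\cup[\vec y\leq\subst{\vec y}{\sigma}]\vdash\bot$.
\item (\emph{Checked deletion}) Delete $C$ from $\core$ if it meets the
redundancy conditions with $\core\setminus\{C\}$ in place of $G$.
\item (\emph{Bookkeeping}) Delete a clause from $\der$ or move it to $\core$. If
$\der$ is empty, delete a clause from $\core$ or replace $\vec y$.
\end{itemize}
The point of the second formula is that a dominance step may use $\der$ without
preserving it. In both systems, the pointer variables of an order condition are
local to its derivation, and we do not count them as new variables.

\subsection{Loop-free dynamic proofs}
\label{ssc:dynamic}

A \emph{program}~\cite{RP25} is a list of assignments $\langle\sigma\rangle$,
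tests $T?$ of nonempty clauses or cubes, and choices $\delta\sqcup\delta'$ between
programs. Branches are definable from these. The \emph{dynamic constraint}
$\delta.C$ says that the clause $C$ holds after every execution of $\delta$, and
$\nu.(\delta.C)$ stands for $(\nu\delta).C$.

Each program has a nonempty list of \emph{paths} $(E,\sigma)$, meaning that
$\sigma$ may be applied when the clause $E$ is false. The empty program has the
path $(\bot,\mathrm{id})$, and $\langle\sigma\rangle$ has $(\bot,\sigma)$. A test
$T?$ has $(E,\mathrm{id})$ for each clause $E$ of $\overline T$, and a choice has
the paths of both programs. Paths $(E,\sigma)$ of $\delta$ and $(E',\sigma')$ of
$\delta'$ give the path $(E\vee\subst{E'}{\sigma},\sigma\circ\sigma')$ of
$\delta\delta'$. The \emph{unrolling} $U(\delta.C)$ lists
$E\vee\subst{C}{\sigma}$ for every path of $\delta$, and is equivalent to
$\delta.C$.

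A \emph{loop-free refutation} of $F$ is a list of dynamic constraints, called
lines, ending in $\bot$. A line is either a clause of $F$, or has the form
$\nu.\varPhi$ and comes with earlier lines $\nu.\varPhi_1,\dots,\nu.\varPhi_r$
such that
\[
U(\varPhi_1)\cup\dots\cup U(\varPhi_r)\vdash U(\varPhi).
\]
We say that the line is \emph{derived} at $\nu$ and that its premises are
\emph{used} at $\nu$. Input clauses count as derived at the empty program.
Programs and unrollings are written in full. This is a clausal variant of the
proof terms of~\cite{RP25}, in which $\nu$ is the enclosing context and
resolution replaces implication detection. The translation of DSR and WSR given
there fits this format with polynomial overhead.

A program $\nu$ is \emph{active} for a line $\nu.\varPhi$ if the line is derived
or used at some prefix of $\nu$. The \emph{slice} $H_\nu$ lists the unrollings
$U(\varPhi)$ of these lines, in proof order. Removing a prefix from a program
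does not increase its number of paths. Hence a proof of size $S$ has at most $S$
nonempty slices, with at most $S^2$ clauses in total.

\subsection{Variables as a resource}

The \emph{memory} of a refutation is the number of distinct variables, old or
new, that its substitutions write. Each may be written any number of times, and
all variables may be read. We can now state our main result. The constants
implicit in it do not depend on $c$.

\begin{theorem}
\label{thm:main}
There is a constant $c$ such that, for every sufficiently large power of four $N$
and every integer $k$ with $c\log N\leq k\leq N^{1/c}$, there are CNF formulas
$F$ and $F^+$ as follows.
\begin{enumerate}
\item $F$ is explicit, has constant width and has $Nk^{O(1)}$ clauses. It has a
dominance refutation of size $N^{O(1)}$ and memory $k^{O(1)}$. Every
single-formula or loop-free refutation of $F$ with memory at most $N/c$ has size
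greater than $2^k/N^4$.
\item $F^+$ has size $N^{O(1)}$. It has a dominance refutation of size $N^{O(1)}$
without new variables or deletions. Every single-formula refutation of $F^+$ that
deletes no clause of $F^+$ and has at most $N/c$ new variables has size greater
than $2^k/N^4$.
\end{enumerate}
Both dominance refutations contain one dominance step, which compares $k$ bits.
\end{theorem}

Taking $k$ to be a small power of $N$ gives the separations in the introduction.
Taking $k=\log^2N$ gives a superpolynomial separation between dominance with
polylogarithmic memory and the other systems with memory $n/\log^{O(1)}n$.

\section{A hidden local search problem}

Fix an explicit connected graph of degree at most $8$ on $N$ vertices in which
deleting any $\gamma N$ or fewer vertices leaves a component with more than $N/2$
vertices. Here $\gamma>0$ is a constant. The Margulis
expanders~\cite{HooryLW06} have this property.

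\subsection{The formulas}
\label{ssc:formulas}

Give each vertex $v$ a $k$-bit \emph{label} $p_v$. Take a circuit of size $O(k)$,
with bounded fan-in and fan-out, that tests whether some neighbour of $v$ has a
smaller label. Let $\psi_v$ consist of its gate definitions and a clause
asserting its output. Split short clauses on fresh variables, so that every
clause has exactly three. We say that $v$ \emph{owns} these fresh variables, the
gates and $p_v$. The formula $\psi=\bigcup_v\psi_v$ is unsatisfiable and has
$M=O(Nk)$ variables. Each of them shares a clause with at most $\Delta$
variables, itself included, for a constant $\Delta$.

Let $K=k^{O(1)}$ be an odd number, to be fixed in Section~\ref{ssc:game}. Replace
each variable $z$ of $\psi$ by \emph{shares} $z^1,\dots,z^K$, whose sum stands
for $z$. For $l=\neg z$ put $l^i=\neg z^i$; as $K$ is odd, these sum to $l$. Each
clause $l_1\vee l_2\vee l_3$ of $\psi$ receives its own copy of the grid graph on
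$\{1,\dots,K\}^3$, with a variable for each edge. At each grid point $q$ we
impose
\begin{equation}
\label{eq:grid}
\sum_{e\ni q}e=\chi_q,\qquad\text{where }
\chi_q=\overline{l_1^{q_1}}\cdot\overline{l_2^{q_2}}\cdot\overline{l_3^{q_3}}.
\end{equation}
Summing over $q$ cancels the edges and gives
$\overline{l_1}\cdot\overline{l_2}\cdot\overline{l_3}=0$, which is the clause.

We call shares and edge variables \emph{wires}. The formula $F$ is obtained by
replacing each wire with the sum of its own \emph{block} of $21$ variables and
writing each constraint~\eqref{eq:grid} in CNF. It is unsatisfiable. Let $X$ be
its set of variables.

To obtain $F^+$ we add two kinds of clauses. The \emph{padding} clauses $u_0$ and
$u_0\vee u_1\vee\dots\vee u_r$ supply $r=k^{O(1)}$ variables for the upper bound,
as in~\cite{BussT21}. The \emph{locks} are the clauses of the definitions
$y_Q\leftrightarrow\bigwedge Q$, with a fresh variable $y_Q$ for each member $Q$
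of the family $\locks$ below. Put $W=\lfloor\gamma N/9\rfloor$ and
$h_0=\lfloor W/1000\rfloor$.

\begin{lemma}
\label{lem:design}
There is a family $\locks$, each member of which consists of four literals over
distinct variables of $X$, with the following property. Let $l$ be a literal over
$X$, let $J$ be a set of $h_0$ other variables of $X$, and let $\lambda$ map $J$
to literals over distinct variables of $X$. Then there is a triple $T\subseteq J$
such that $T\cup\{l\}\in\locks$ and every member of $\locks$ that contains
$\lambda(T)$ also contains $l$.
\end{lemma}
\begin{proof}
Include each candidate independently with probability $p=1/(32|X|)$. Fix
$l,J,\lambda$ and put $B=\binom{h_0}{3}$. First expose the candidates that do not
contain $l$. The expected number of chosen ones with at least three literals in
$\lambda(J)$ is at most $2|X|Bp=B/16$. By the Chernoff bound, there are at most
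$B/8$ except with probability $\exp(-B/48)$. Each contains at most four triples,
so at least $B/2$ triples $\lambda(T)$ lie in none of them. The probability that
none of the corresponding sets $T\cup\{l\}$ is then chosen is at most
$\exp(-pB/2)$.

There are at most $(2|X|)^{2h_0+1}=2^{O(N\log N)}$ choices of $l,J,\lambda$. For
large $c$ we have $|X|\leq N^{3/2}$, so $pB=\Omega(N^{3/2})$ and a union bound
applies.
\end{proof}

\subsection{A short proof with one loop}

The refutation keeps a vertex and its decoded label in the core. The derived
formula computes a better vertex.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\vec v$ be $\log N$ fresh variables naming a vertex. We use \emph{guarded
definitions} $\vec v=r\rightarrow(u\leftrightarrow f)$, where $r$ is a vertex and
$f$ is a function of $O(1)$ other variables, with one clause for each row of the
truth table of $f$. If $u$ has so far occurred only under other guards, each of
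these clauses can be added by a redundancy step that writes only $u$. Indeed, its
negation satisfies all other clauses containing $u$.

First introduce guarded definitions $R(\vec v,\vec y,\vec t)$ stating, for every
$r$, that if $\vec v=r$ then $\vec y$ is the decoded label of $r$. Each bit of
$\vec y$ is a sum of $21K$ variables of $X$, and $\vec t$ holds the partial sums.
Move $R$ to the core and choose $\vec y$ as the tuple for the order.

Next, for each $r$, consider the following ER derivation from $F$ and the
definitions in $R$ for $r$. Decode all variables of $\psi_r$, using $\vec y$ and
$\vec t$ for $p_r$. Derive $\psi_r$ by summing~\eqref{eq:grid} over each of its
$O(k)$ grids, which takes $k^{O(1)}$ applications of the ring laws modulo $2$.
Select the first neighbour with a smaller label. Define $\vec v'$ as its name,
$\vec y'$ and $\vec t'$ as its decoded label and partial sums, and pointer
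variables marking the first difference between $\vec y'$ and $\vec y$. A case
distinction over the neighbours derives $R(\vec v',\vec y',\vec t')$ and
$[\vec y'<\vec y]$.

This derivation has size $Nk^{O(1)}$ and $k^{O(1)}$ extension variables. Add it to
$\der$ with every clause guarded by $\vec v=r$, using the same variable names for
all $r$. None of these steps writes $\vec y$, so their order conditions are
trivial. Once all $r$ are done, resolve the guards away from the two conclusions.

Finally, add $\bot$ by dominance, with $\sigma$ mapping $\vec v,\vec y,\vec t$ to
$\vec v',\vec y',\vec t'$. We have $\subst{F}{\sigma}=F$, and
$\subst{R}{\sigma}$ has been derived. The formulas $[\vec y'<\vec y]$ and
$[\vec y\leq\vec y']$ are refuted by excluding each pair of pointers.

For $F^+$, use $u_1,u_2,\dots$ as the fresh variables. The locks are never
affected, and every reduct of the long padding clause follows from $u_0$.
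\end{proof}

With memory $Nk^{O(1)}$, plain ER refutes $F$ in polynomial size. It decodes all
labels, computes their running minima, and compares the last minimum with each
label and each earlier minimum. The memory threshold in Theorem~\ref{thm:main} is
therefore optimal for $F$ up to a factor $k^{O(1)}$.

\section{What an accumulated formula can observe}

We reduce $F$ to $\psi$ by two random substitutions. The first expresses $X$ in
terms of wires and simplifies individual clauses. The second expresses wires in
terms of the variables of $\psi$ and simplifies whole formulas.

\subsection{From blocks to wires}

The random substitution $\eta$ selects one variable uniformly from each block and
sets the other $20$ to uniform constants. It maps the selected variable to the
wire or its negation, so that the block sums to the wire. The following is a form
of the switching lemma of Segerlind, Buss and Impagliazzo~\cite{SegerlindBI04}.

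\begin{lemma}
\label{lem:small}
There is a constant $A$ such that every DNF of width at most $20$ over $X$ has,
for every $h\geq1$, a decision tree over $X$ of depth at most $Ah$ with the
following property. With probability at least $1-2^{-h}$, for every branch $b$,
either $b$ alone falsifies all terms, or there is a term each of whose literals
is made true by $b$ or mapped to $\top$ by $\eta$.
\end{lemma}
\begin{proof}
We use induction on the width. A DNF with no terms, or with an empty term, needs
no queries. Otherwise choose a maximal set of terms that use pairwise disjoint
sets of blocks. Each is mapped to true with probability at least $p=42^{-20}$,
independently. If there are at least $h/p$ of them, again no queries are needed.
If not, query the at most $420h/p$ variables in their blocks. Every term is now
falsified or shorter. Apply the induction hypothesis on each branch with
$h+420h/p$ in place of $h$, and take a union bound over the branches.
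\end{proof}

\subsection{From wires to secrets}

We now define a random map $\rho$ from wires to polynomials modulo $2$ in the
variables of $\psi$. For each variable $z$, choose a uniform \emph{index}
$i_z\in\{1,\dots,K\}$ and uniform bits $r_1,\dots,r_K$ with sum $0$. Set
$\rho(z^{i_z})=r_{i_z}+z$, and $\rho(z^i)=r_i$ for $i\neq i_z$.

Consider a clause $l_1\vee l_2\vee l_3$ over $z_1,z_2,z_3$. For
$P\subseteq\{1,2,3\}$, let $f_P=\prod_{j\in P}\overline{l_j}$, and let $L_P$ be the
subgrid on which $q_j=i_{z_j}$ for all $j\in P$. After substituting for the
shares, write $\chi_q=\sum_P\chi^P_qf_P$. The vector $\chi^P$ is supported on
$L_P$. Since $\sum_q\chi_q=f_{\{1,2,3\}}$, it has even weight when $P$ is a proper
subset. As $L_P$ is connected, some set of its edges then has boundary $\chi^P$,
that is, has odd degree exactly where $\chi^P_q=1$. Choose such a set $E_P$
uniformly and independently for each proper subset $P$, and put
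\[
\rho(e)=\sum_{P\,:\,e\in E_P}f_P .
\]
The two sides of~\eqref{eq:grid} now agree identically, except at the point
$(i_{z_1},i_{z_2},i_{z_3})$, where they differ by $f_{\{1,2,3\}}$. Thus an
assignment that satisfies a clause of $\psi$ satisfies, through $\rho$, its whole
grid.

A share $z^i$ \emph{names} the pair $(z,i)$. An edge names $(z_j,q_j)$ for the two
coordinates $j$ on which its endpoints agree. The \emph{support} of a wire is the
set of $z$ such that it names $(z,i_z)$. It has at most two elements, and they
determine the value of the wire. The support of a term over wires is the union of
the supports of its wires.

A partial assignment to the variables of $\psi$ is \emph{consistent} if it
falsifies no clause of $\psi$. A term \emph{holds} under it if its support is
assigned and it evaluates to true. The term is \emph{open} under $\alpha$ if it
holds under some consistent extension of $\alpha$.

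The next lemma says that assigning a variable erases all trace of its index. Let
$\beta$ assign a set $Z$ that is \emph{independent}, meaning that no clause of
$\psi$ has two variables in $Z$. The \emph{view} of $\beta$ consists of the
indices outside $Z$ and the polynomials of all wires with $\beta$ substituted,
with one omission. If $\beta$ falsifies a literal of a clause, say $l_1$, we omit
the coefficients of $f_{\{2,3\}}$ in its grid. The view of a restriction of
$\beta$ determines the view of $\beta$.

\begin{lemma}
\label{lem:view}
The indices $(i_z)_{z\in Z}$ are independent of the view of $\beta$. For every
$\alpha\supseteq\beta$, this view determines which terms are open under $\alpha$.
\end{lemma}
\begin{proof}
Condition on all indices. The substituted shares of $z\in Z$ are uniform with sum
$\beta(z)$, whatever $i_z$ is. Given the shares, the grids are independent.
Consider one with $z_1\in Z$, and let $b$ be the value of $\overline{l_1}$. For
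$P\subsetneq\{2,3\}$, the coefficients of $f_P$ form the edge set
$E_P+bE_{P\cup\{1\}}$. These sets are independent, and each is uniform among the
edge sets of $L_P$ with boundary $\chi^P+b\chi^{P\cup\{1\}}$. This boundary is the
coefficient of $f_P$ in $\chi$ after substituting $\beta$, so it is a function of
the substituted shares. The same holds for $E_{\{2,3\}}$ when $b=0$, and that set
is omitted when $b=1$. None of these distributions involves $i_{z_1}$.

For the second claim, it suffices to try the consistent extensions of $\alpha$ to
the support of the term. The part of the support outside $Z$ is known from the
view. An omitted coefficient is nonzero only for an edge with support
$\{z_2,z_3\}$. In that case the extension assigns the whole clause and falsifies
$l_1$, so consistency gives $f_{\{2,3\}}=0$.
\end{proof}

\subsection{A switching lemma}

To \emph{inspect} a list of terms over wires, start with $\pi=\emptyset$ and
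repeat the following. If no term is open under $\pi$, stop. Otherwise let $V$ be
the unassigned part of the support of the first open term. If $V$ is empty, that
term holds, and we stop. If not, query all unassigned variables that lie in $V$
or share a clause with a variable of $V$, and add the answers to $\pi$.

\begin{lemma}
\label{lem:switch}
Fix a list of terms, each with at most $w$ wires. Let $1\leq d\leq M$ and
$K\geq2w(2^{\Delta+8}wM/d)^{\Delta}$. With probability at least $1-2^{-d}$ over
$\rho$, every inspection with consistent answers queries fewer than $\Delta d$
variables.
\end{lemma}
\begin{proof}
Otherwise some inspection produces nonempty sets $V_1,\dots,V_r$ of total size
$v\geq d$. Let $\tau_j$ be the term in round $j$ and $\pi_j$ the assignment before
that round. Choose a consistent extension $\pi'_j$ of $\pi_j$ to $V_j$ under which
$\tau_j$ holds. Choose an independent set $Z_j\subseteq V_j$ with
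$|Z_j|\geq|V_j|/\Delta$, and let $\beta_j$ be the restriction of $\pi'_j$ to it. No
clause meets two of the $V_j$, so $\beta=\bigcup_j\beta_j$ has an independent
domain. Write $\beta_{\geq j}$ and $\beta_{>j}$ for the evident unions.

We claim that $\tau_j$ is the first term open under $\pi_j\cup\beta_{\geq j}$.
Earlier terms are not even open under $\pi_j$, so it is enough that
$\pi'_j\cup\beta_{>j}$ be consistent. On a clause meeting some $Z_i$ with $i>j$,
this assignment is contained in $\pi'_i$. On any other clause it is contained in
$\pi'_j$. This proves the claim.

A \emph{script} records $\beta$, the sets $V_j$ and $Z_j$, and the answers in all
rounds but the last. For a script that arises from some $\rho$, let $B_j$ be the
event that there is a first term open under $\pi_j\cup\beta_{\geq j}$ and that its
support contains $V_j$. It suffices to bound the sum of
$\Pr[B_1\cap\dots\cap B_r]$ over scripts.

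Fix $\beta$, the sizes $v_j=|V_j|$, and the script before round $j$. This fixes
$\pi_j$ and $\beta_{\geq j}$. Condition on the view of $\beta_{\geq j}$. By
Lemma~\ref{lem:view}, it determines the first open term in rounds $1,\dots,j$. It
also contains the indices of $V_1,\dots,V_{j-1}$, and so determines
$B_1,\dots,B_{j-1}$. The term in round $j$ names at most $2w$ pairs. Hence at most
$(2w)^{v_j}$ sets $V_j$ are possible, each with at most $2^{v_j}$ choices of $Z_j$
and $2^{\Delta v_j}$ choices of answers. For each choice, $B_j$ requires the term
to name $(z,i_z)$ for all $z\in Z_j$. By Lemma~\ref{lem:view}, this has
conditional probability at most $(2w/K)^{v_j/\Delta}$. The sum over the choices in
round $j$ is thus at most $\theta^{v_j}$, where
\[
\theta=2^{\Delta+2}w(2w/K)^{1/\Delta}\leq d/(64M).
\]
Summing from the last round to the first gives $\theta^v$. There are at most $2^v$
sequences of sizes, and at most $(6M/v)^v$ assignments $\beta$ to at most $v$
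variables. The total is at most
$\sum_{v\geq d}(12M\theta/d)^v\leq\sum_{v\geq d}4^{-v}\leq2^{-d}$.
\end{proof}

\section{Lower bounds}

We now execute a refutation as a program. Its writable variables are stored
explicitly, and everything else is obtained from an adversary who pretends that
$\psi$ is satisfiable. Inspections let us keep the accumulated formula true while
forgetting most of his answers.

\subsection{Running a proof against an adversary}
\label{ssc:game}

In the game, we hold a partial assignment to the variables of $\psi$, called the
\emph{record}. We may forget variables, or query a variable and record the value
chosen by the adversary.

\begin{lemma}
\label{lem:adversary}
If the record never has more than $W$ variables, the adversary can keep it
consistent for $2^k/N-1$ queries.
\end{lemma}
\begin{proof}
Call a vertex \emph{blocked} if it or a neighbour owns a recorded variable. At
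most $9W\leq\gamma N$ vertices are blocked, so the others contain a component with
more than $N/2$ vertices. The adversary maintains labels for which every vertex
but one, say $r$, has a smaller neighbour, and $r$ lies in that component. He
answers according to these labels, evaluating gates correctly and setting the
splitting variables to $0$. Only an output clause of $\psi_r$ is false. Since $r$
is not blocked, the record is consistent.

Initially $p_v=2^k-N+\mathrm{dist}(v,r)$. A query shrinks the large component.
Before answering, the adversary takes a simple path $r=r_0,\dots,r_j$ in the old
component that ends in the new one. With $\mu$ the least current label, he gives
$r_i$ the label $\mu-i$ for $i\geq1$. Labels only decrease, so every vertex but
$r_j$ has a smaller neighbour. Recorded values depend only on blocked labels and
do not change. Each query lowers the least label by less than $N$.
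\end{proof}

Fix this adversary and a refutation of size $S\leq2^k$. In the \emph{memory case}
it refutes $F$ with memory at most $N/c$, and $Y$ is the set of written variables.
In the \emph{retention case} it refutes $F^+$ without deleting its clauses and
with at most $N/c$ new variables, and $Y$ consists of the new and the padding
variables. Either way $m=|Y|\leq2N/c$. We take $c$ large enough that every
quantity below of the form $O(k+m)$ is at most $W/100$.

A \emph{state} is an assignment $s$ to $Y$. A total assignment $a$ to the
variables of $\psi$ gives values to $X$ through $\rho$ and $\eta$, and to the
$y_Q$ through their definitions. Let $I_{s,a}$ take these values outside $Y$,
agree with $s$ on $Y$, and be $0$ elsewhere. A clause is \emph{true} (or
\emph{false}) \emph{at} $s$ if it is so in $I_{s,a}$ for every $a$ extending the
record.

\subparagraph*{Choosing $\eta$.}
Consider the at most $2S^2$ clauses in the proof and its slices. In each, the
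literals over $X$ and the $y_Q$ that lie outside $Y$ form a DNF of width at most
$4$ over $X$. Apply Lemma~\ref{lem:small} to these with $h=3k$. In the retention
case, apply it also with $h=3k+m$ to the following DNFs over $X$, for each state
$s$ and each substitution $\sigma$ in the proof. In them, $Y$ is replaced
according to $s$ and each $y_Q$ by its definition.
\begin{itemize}
\item $\mathrm{Change}$ says that $\sigma(x)\neq x$ for some $x\in X$. Its terms
are the assignments that make this so for one $x$, on the at most $5$ variables
involved.
\item $\mathrm{Break}$ says that the reduct by $\sigma$ of some lock fails. Its
terms are the assignments that make this so for one lock, on the at most $20$
variables involved. We also include its restriction by each term of
$\mathrm{Change}$.
\end{itemize}
There are at most $2^{2k+m}$ of these. Fix $\eta$ for which all applications of
the lemma succeed.

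To \emph{evaluate} one of these DNFs, we follow its tree and query the supports
of the wires we need. For a clause, the tree reads at most $w=\lceil3Ak\rceil$
wires, so this takes at most $2w$ queries. The \emph{failure terms} of a clause
at $s$ are the rejecting branches of its tree that are compatible with $\eta$,
read as terms over wires. There are none if one of its remaining literals is true
at $s$. A partial assignment \emph{secures} the clause at $s$ if no failure term
is open under it.

\subparagraph*{Choosing $\rho$.}
Put $d=\lfloor W/(8\Delta)\rfloor$, and let $K$ be the least odd number allowed by
Lemma~\ref{lem:switch}. It does not depend on the refutation, and $K=k^{O(1)}$
because $w$ and $M/d$ are $O(k)$. Apply that lemma to the list of failure terms
of every accumulated formula, core and slice at every state. There are at most
$2^{2k+m}<2^d$ lists, so we can fix $\rho$ that works for all. Inspecting a
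formula at a state then yields a part of the record with at most $W/8$ variables.
This part either secures the formula, or makes one of its clauses false and
secures all earlier ones.

Call a position \emph{safe} if the record has at most $W/2$ variables and the
adversary can answer $NS$ more queries.

\begin{lemma}
\label{lem:trace}
Consider a position at most $W/4$ queries after a safe one. No clause that the
record secures at $s$ is false at $s$. If every hypothesis of a resolution
derivation in the proof is secured or true at $s$, then no clause of the
derivation is false at $s$. This remains so for any constant values of the
pointer variables of an order condition.
\end{lemma}
\begin{proof}
Evaluating a false clause makes one of its failure terms hold under a consistent
record, so the clause was not secured. Given a false derived clause, evaluate its
premises. One of them is false. Keep its evaluation and the original record,
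forget the rest, and repeat. This reaches a false hypothesis within $4wS$
queries, with at most $6w$ additional variables recorded. The trees do not depend
on the pointer variables.
\end{proof}

In the memory case, the game starts by querying the supports of the wires behind
$Y\cap X$. The \emph{initial state} gives those variables the resulting values
and the rest of $Y$ the value $0$. In the retention case it sets all of $Y$ to
$1$. While these answers are recorded, no input clause is false at the initial
state. Indeed, a consistent record extends to an assignment satisfying any one
clause of $\psi$, and hence its grid.

\subsection{Interference as a lock}

In the retention case a substitution may write every variable. However, it has to
preserve the locks, and this leaves it unable to change any value outside $Y$.

\begin{lemma}
\label{lem:lock}
In the retention case, suppose that the proof contains
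$G\cup\overline{C}\vdash\subst{F^+}{\sigma}$. From a safe position in which $G$ is
secured and $C$ is false at $s$, at most $W/4$ queries lead to a record such that
$I_{s,a}\circ\sigma$ and $I_{s,a}$ agree outside $Y$ for all $a$ extending it.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:trace}, no clause of $\subst{F^+}{\sigma}$ can become false at
$s$ within $W/4$ queries. Evaluate $\mathrm{Change}$. If it is false, evaluate
$\mathrm{Break}$, which must be false too. Then $\sigma$ changes no value in $X$
and preserves the definitions of the $y_Q$, and we are done.

Otherwise some term $\beta$ of $\mathrm{Change}$ is true. It makes a literal $l$
over $X$ false and $\sigma(l)$ true. We show that this is impossible. Evaluate the
restriction of $\mathrm{Break}$ by $\beta$. The result must be false, so the
branch $b$ that we follow falsifies all its terms. Under $s$, $\beta$ and $b$, the
reducts of all locks therefore hold \emph{identically} in the remaining variables
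of $X$. Under the same assignment, each $\sigma(x)$ with $x\in X$ is a constant, a
conjunction of at most four literals, or the negation of one. Let $V$ be the set
of variables in the nonconstant images.

Suppose that $|V|<32h_0$. Querying the supports of the wires behind $V$ takes at
most $64h_0\leq W/15$ queries and fixes all $\sigma(x)$ with $x\in X$. Since $F$
is unsatisfiable, a clause of $\subst{F}{\sigma}$ is now false, a contradiction.

Suppose that $|V|\geq32h_0$. Take a minimal set of variables whose images mention
all of $V$. It has at least $8h_0$ members, and each of their images has a
variable that occurs in none of the others. Designate one such variable in each,
and assign all other remaining variables at random. Each image becomes a literal
over its designated variable with probability at least $1/8$. So under some
extension of $\beta\cup b$ there is a set $J$ of $h_0$ variables whose images are
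literals $\lambda(x)$ over distinct variables. The variable of $l$ is not in $J$,
as $\sigma(l)$ is constant.

Take $T$ from Lemma~\ref{lem:design} and let $Q=T\cup\{l\}$. The lock for $Q$
holds identically after $\sigma$, so the literal $\sigma(y_Q)$ computes the
conjunction of the three literals $\lambda(T)$. It must then be a variable
$y_{Q'}$ with $\lambda(T)\subseteq Q'$. By the choice of $T$ we have $l\in Q'$.
But $l$ is false, so $y_{Q'}$ is constantly false, a contradiction.
\end{proof}

Both cases can now be treated together. To \emph{prepare} a step with clause $C$
and substitution $\sigma$, follow the tree of $C$, and query the values of the
literals $\sigma(y)$ with $y\in Y$ that are not themselves over $Y$. This records
at most $2w+8m$ variables. For \emph{every} state $s$ it determines whether $C$ is
true at $s$. It also determines the state $s^\sigma$, which gives each $y\in Y$ the
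value of $\sigma(y)$ at $s$. Given a tuple $\vec y$, we compare states
lexicographically on the variables of $\vec y$ that lie in $Y$.

\begin{lemma}
\label{lem:step}
Consider a step containing $G\cup\overline{C}\vdash\subst{H}{\sigma}$, where
$F^+\subseteq H$ in the retention case. Suppose that in a safe position the step
is prepared, $G$ is secured at $s$, and $C$ is false at $s$. Then no clause of $H$
is false at $s^\sigma$. Moreover, $s^\sigma<s$ if the step refutes
$[\vec y\leq\subst{\vec y}{\sigma}]$, and $s^\sigma\leq s$ if it refutes
$[\vec y<\subst{\vec y}{\sigma}]$.
\end{lemma}
\begin{proof}
After at most $W/4$ queries, $I_{s,a}\circ\sigma=I_{s^\sigma,a}$ for all $a$
extending the record. This is immediate in the memory case and is
Lemma~\ref{lem:lock} otherwise. A clause of $H$ false at $s^\sigma$ would have a
reduct false at $s$, against Lemma~\ref{lem:trace}. If the claimed inequality
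failed, we could set the pointer to the first position where $s$ and $s^\sigma$
differ on $\vec y$, or to the end if there is none. All clauses of the comparison
formula would then be true at $s$, and its refutation would contradict
Lemma~\ref{lem:trace}.
\end{proof}

\subsection{One accumulated formula is not enough}

A weak dominance step is also a loop, and it may run for exponentially many
iterations. Its states, however, are all known once it is prepared. This lets us
jump to the end.

\begin{proof}[Proof of Theorem~\ref{thm:main} for single-formula refutations]
Suppose that $S\leq2^k/N^4$. Between steps we keep a state $s$ and a record of at
most $W/8$ variables that secures $G$ at $s$. Inspecting the input formula at the
initial state establishes this. At each step we first prepare it.

For a redundancy step, inspect $H$ at $s$ if $C$ is true at $s$, and at $s^\sigma$
otherwise. By Lemmas~\ref{lem:trace} and~\ref{lem:step}, the inspection finds no
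false clause. It therefore secures $H$, and we forget everything else.

For a weak dominance step, put $s_0=s$ and $s_{i+1}=s_i^\sigma$. Let $j<2^m$ be
least such that $C$ is true at $s_j$ or $s_{j+1}\not<s_j$. Inspect $G$ at $s_j$.
If a clause is false, bisect the interval from $0$ to $j$, inspecting $G$ at the
midpoint and keeping only the preparation and the inspections at the two current
endpoints. Within $m$ rounds we find $i<j$ such that $G$ is secured at $s_i$ and
has a false clause at $s_{i+1}$. This contradicts Lemma~\ref{lem:step}. So $G$ is
secured at $s_j$, and by the same lemma $C$ is true there. Inspect $G\cup\{C\}$ at
$s_j$, which secures it, and forget everything else.

The record never holds more than one preparation and three inspections. Each step
takes at most $m+2$ inspections, so the whole run makes at most $N^2S/2$ queries.
As $N^2S/2+NS\leq2^k/N-1$, all positions are safe by Lemma~\ref{lem:adversary}. At
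the end the false clause $\bot$ is secured, a contradiction.
\end{proof}

\subsection{Loop-free programs are not enough}

Without an accumulated formula, information flows both into and out of contexts.
We follow the first false clause of each slice into ever longer contexts.

\begin{proof}[Proof of Theorem~\ref{thm:main} for loop-free refutations]
Suppose that $S\leq2^k/N^4$. We keep a program $\nu$, a state $s$, and an
inspection of $H_\nu$ at $s$ that makes a clause $D$ false and secures all earlier
clauses. The line $\varPhi$ to which $D$ belongs will be derived, by an inference,
at $\nu$ or at an extension of $\nu$. To begin, inspect the slice of the empty
program at the initial state. It contains $\bot$, so a false clause is found, and
this is not an input clause.

If $\varPhi$ is derived at $\nu$, the unrollings of its premises are secured. This
contradicts Lemma~\ref{lem:trace}. Otherwise let $\lambda$ be the item after $\nu$
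in the context of $\varPhi$. Then $D=E\vee\subst{D'}{\sigma}$ for a path
$(E,\sigma)$ of $\lambda$ and a clause $D'$ that $\varPhi$ contributes to
$H_{\nu\lambda}$. Determine $s^\sigma$ with at most $2m$ queries. As $D'$ is false
at $s^\sigma$, inspecting $H_{\nu\lambda}$ there finds a false clause $D''$ of a
line $\varPsi$ no later than $\varPhi$.

Suppose that $\varPsi$ is earlier than $\varPhi$ and that $\nu$ is active for it.
Then $E\vee\subst{D''}{\sigma}$ precedes $D$ in $H_\nu$, and is both secured and
false at $s$, which is impossible. So either $\varPsi=\varPhi$, or $\nu$ is not
active for $\varPsi$. In both cases $\varPsi$ is derived at $\nu\lambda$ or at an
extension of it. Keep only the last inspection and continue with $\nu\lambda$ and
$s^\sigma$.

Each round makes at most $N$ queries, so the first $S$ rounds stay in safe
positions. But $\nu$ cannot grow $S$ times.
\end{proof}

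\subsection{Loops do not replace variables}

Dominance escapes the argument above only because the adversary runs out of
labels. Against an adversary who never tires, it fails as well.

\begin{theorem}
\label{thm:dominance}
For $N,k,c$ as in Theorem~\ref{thm:main}, there are CNF formulas $F_\oplus$ of size
$Nk^{O(1)}$ and $F_\oplus^+$ of size $N^{O(1)}$ that have ER refutations of size
$N^{O(1)}$. Every dominance refutation of $F_\oplus$ with memory at most $N/c$ has
size greater than $2^k$. So does every dominance refutation of $F_\oplus^+$ that
deletes no input clause and has at most $N/c$ new variables.
\end{theorem}
\begin{proof}
Repeat Section~\ref{ssc:formulas} with a Tseitin formula of odd total charge. Each
edge of the expander has a variable, owned by one endpoint, and the circuit at $v$
tests the parity constraint there. ER decodes all variables and sums the
constraints. The adversary moves the violated vertex by flipping the edges of a
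path through unblocked vertices. He can do so forever, so every reachable position
with at most $W/2$ recorded variables is safe.

Take a refutation of size at most $2^k$. Call a formula \emph{feasible} at $s$ if
some reachable record with at most $W/8$ variables secures it at $s$. Let $G$ be
feasible at $s$, and prepare a step containing
$G\cup\overline{C}\vdash\subst{H}{\sigma}$. One inspection and
Lemmas~\ref{lem:trace} and~\ref{lem:step} show that either $G\cup\{C\}$ is feasible
at $s$, or $H$ is feasible at $s^\sigma$ and the inequality of
Lemma~\ref{lem:step} holds.

We can now follow the soundness proof of~\cite{BogaertsGMN23}. The invariant is
that $\core$ is feasible at some state, and that whenever $\core$ is feasible at
$s$, the formula $\core\cup\der$ is feasible at some $s'\leq s$. It holds initially
and is preserved by bookkeeping. The observation above handles redundancy and
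checked deletion. For dominance, take a minimal $s'\leq s$ at which $G$ is
feasible. If $G\cup\{C\}$ were not feasible there, $\core$ would be feasible at a
smaller state, and the invariant would contradict minimality. Hence the invariant
holds at the end, although $\bot$ is feasible nowhere.
\end{proof}

\section{Conclusion}

The reading of dominance as a loop has measurable consequences for proof size.
With limited memory, one dominance step over $k$ bits can take
$2^{k-O(\log N)}$ symbols to replace by loop-free reasoning. The second
accumulated formula accounts for this power. It lets each iteration read the input
at a place that depends on the current state, using definitions that need not be
preserved. With one formula, the states of the loop are known in advance and
bisection skips them. When input clauses are kept, interference enforces the
memory bound by itself, which gives the separation without new variables.

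\subsection{Future work}

Our lower bounds concern clauses. Extending them to the pseudo-Boolean constraints
of VeriPB would need a replacement for Lemma~\ref{lem:switch} that handles systems
of inequalities. The locks are chosen at random, and an explicit family would be
welcome.

The larger question is what happens when a proof without new variables may also
delete input clauses. It can then discard the locks and use the whole input as
memory, and recent simulations show how much that allows~\cite{Chi26}. A
separation there would need a sharing scheme that cannot be undone in place.

\end{document}
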